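# A short proof of weighted Fisher consistency for truncated multicategory losses

Claude

*Autonomous unpublished manuscript*

Truncating a margin loss makes a multicategory classifier less sensitive to outliers, and can also make it Fisher consistent. For losses weighted by a utility matrix, Liu, Wu and He (2010) gave a condition on the truncation location that is sufficient for consistency and, for convex losses, necessary. We prove both assertions with one inequality, which bounds the conditional risk below by the expected utility of the predicted class times a function of its margin. The proof needs no derivative of the loss. It also gives an exact criterion for nonconvex losses and identifies the utility matrices for which the necessity assertion holds.

**Keywords and phrases:** Fisher consistency, Multicategory classification, SVM, Truncated loss, Utility.

## 1. INTRODUCTION

Large margin classifiers are trained by minimizing a surrogate for the classification error. A basic requirement on the surrogate is Fisher consistency: its population minimizer should reproduce the Bayes rule. With more than two classes, natural surrogates can fail this requirement. For example, the multicategory Support Vector Machine (SVM) of Crammer and Singer (2001) fails when all class probabilities are below one half (Zhang, 2004; Liu, 2007). See Tewari and Bartlett (2007) for a general theory and Nowak-Vila et al. (2022) for structured outputs.

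Truncation of the loss is one remedy. Wu and Liu (2007) introduced the robust SVM and studied the truncation locations that make it consistent. Wu et al. (2010) allowed class weights, and Liu et al. (2010, Theorem 3.1) extended the result to a full matrix of utilities. Among later developments, Zhang et al. (2018) treated angle-based truncated hinge losses, and Awasthi et al. (2022) obtained consistency bounds for the ramp loss, which corresponds to truncation at zero.

The closest proof to ours, and the only one we know for general utilities, is that of Liu et al. (2010). It treats the two directions separately. For sufficiency, it invokes the derivative of the loss to give the Bayes class a nonnegative margin, and then excludes a zero margin with a test vector. For necessity, it orders the decision functions, reduces the risk to one variable, and carries out a perturbation calculation near the point where all classes are equally good.

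In this paper, we bound the risk below by a product in which the predicted class and its margin appear in separate factors. The sign of the margin factor then decides consistency in both directions. We keep three ingredients of the earlier proof: the comparison with the zero vector and with vectors having one raised coordinate, the bound on the losing margins by the winning margin, and the use of convexity before the truncation point. The product form is the new step. It removes the derivative argument, the choice of a special test margin, and the perturbation calculation.

Section 2 fixes the notation. Section 3 states the theorem and explains the product bound. Examples follow in Section 4 and a discussion in Section 5. The proofs, which rely on no outside result, are in the Appendix.

## 2. WEIGHTED TRUNCATED LOSSES

### 2.1 General framework

Suppose that there are $k>2$ classes, and let $U_{lj}\ge 0$ be the utility of assigning a member of class $l$ to class $j$. Fisher consistency concerns one input $\boldsymbol x$ at a time, so we fix $\boldsymbol x$ and write $p_l=P(Y=l\mid \boldsymbol X=\boldsymbol x)$ and $\boldsymbol p=(p_1,\dots,p_k)$. Predicting class $j$ has expected utility

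$$q_j=\sum_{l=1}^k U_{lj}p_l\ \ge 0 .$$

A *Bayes class* is an index maximizing $q_j$. For a decision vector $\mathbf f\in\mathbb R^k$, a *top class* is an index maximizing $f_j$. The generalized functional margin of class $j$ is

$$g_j(\mathbf f)=f_j-\max_{m\ne j}f_m .$$

Let $\ell:\mathbb R\to\mathbb R$ be non-increasing and let $s\le0$. The truncated function $\ell_{T_s}=\min(\ell,\ell(s))$ equals $\ell$ on $[s,\infty)$ and equals $\ell(s)$ on $(-\infty,s]$. The weighted truncated loss is $\sum_j U_{yj}\,\ell_{T_s}(g_j(\mathbf f))$, and its conditional risk is

$$R(\mathbf f)=\sum_{j=1}^k q_j\,\ell_{T_s}(g_j(\mathbf f)). \tag{1}$$

Adding a common constant to the $f_j$ changes neither the margins nor the top classes. We may therefore ignore the usual constraint $\sum_j f_j=0$.

### 2.2 Weighted Fisher consistency

**Definition 2.1.** The loss is *consistent at* $\boldsymbol p$ if every top class of every minimizer of $R$ is a Bayes class. It is *weighted Fisher consistent* for $U$ if it is consistent at every $\boldsymbol p$ with a unique Bayes class.

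When the Bayes class is unique, the requirement is $\operatorname{argmax}_j f_j^*=\operatorname{argmax}_j q_j$ for every minimizer $\mathbf f^*$. This is the definition of Liu et al. (2010), whose proof also assumes uniqueness. Our sufficiency result will cover ties as well.

## 3. THE TRUNCATION CONDITION

### 3.1 Statement of the theorem

If the $q_j$ are all equal, every class is a Bayes class and consistency at $\boldsymbol p$ is automatic. Otherwise, take a Bayes class $b$ and define the odds against it by

$$\theta(\boldsymbol p)=\frac{\sum_{j\ne b}q_j}{q_b},\qquad\text{so that}\qquad 0\le\theta(\boldsymbol p)<k-1. \tag{2}$$

We call $U$ *balanced* if $\theta(\boldsymbol p)$ comes arbitrarily close to $k-1$ at points $\boldsymbol p$ with a unique Bayes class. The identity matrix is balanced. So is any diagonal matrix with positive diagonal, since one can then make $(q_1,\dots,q_k)$ proportional to $(1+\epsilon,1,\dots,1)$.

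All ratios below have nonnegative numerators and denominators. We read $0/0$ as $0$, and $t/0$ as $\infty$ for $t>0$.

**Theorem 3.1.** *Let $\ell$ be non-increasing, $s\le0$ and $k>2$, and consider the condition*

$$\sup_{u\ge -s}\ \frac{\ell(0)-\ell(u)}{\ell(s)-\ell(0)}\ \ge\ k-1. \tag{3}$$

*(a) If (3) holds, then for every $U$ the loss is consistent at every $\boldsymbol p$. In particular, it is weighted Fisher consistent.*

*(b) If $\ell$ is convex and the loss is weighted Fisher consistent for every $U$, or just for one balanced $U$, then (3) holds.*

This is Theorem 3.1 of Liu et al. (2010) without its hypothesis that $\ell'(0)$ exists and is negative. The original statement does not say which matrices $U$ the necessity assertion refers to. Its proof lets a unique Bayes class have a share of $\sum_j q_j$ arbitrarily close to $1/k$, which is possible exactly when $U$ is balanced. Example 1 shows that the assertion is false for every other fixed $U$. Part (b) thus covers every matrix for which it is true.

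### 3.2 The product bound

Normalize the loss so that $\ell(0)=0$, and put $h(u)=\ell_{T_s}(u)+\theta(\boldsymbol p)\,\ell_{T_s}(-u)$ for $u\ge0$. Let $\mathbf e_b$ be the $b$th unit vector. If $\mathbf f$ has a top class $w$ with margin $u$, we show that

$$R(\mathbf f)\ge q_w\,h(u),\qquad\text{whereas}\qquad R(u\mathbf e_b)=q_b\,h(u).$$

The same function $h$ serves for all classes. If $h$ is never negative, the uninformative vector $\mathbf 0$ minimizes the risk. If $h$ is negative somewhere, a minimizer must pair a negative value of $h$ with the largest available factor $q_w$, so it predicts a Bayes class.

Which alternative occurs is determined by

$$\rho=\sup_{u\ge0}r(u),\qquad\text{where}\qquad r(u)=\frac{\ell(0)-\ell(u)}{\ell_{T_s}(-u)-\ell(0)}. \tag{4}$$

The next result records what the proof gives beyond Theorem 3.1. Its second part is useful when $R$ has no minimizer, since Definition 2.1 then imposes nothing.

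**Proposition 3.1.** *Let $\ell$ be non-increasing, and suppose that the $q_j$ are not all equal.*

*(a) The loss is consistent at $\boldsymbol p$ if and only if $\rho>\theta(\boldsymbol p)$.*

*(b) If $\rho>\theta(\boldsymbol p)$ and $\ell$ is bounded below, then $c=-\inf_{u\ge0}h(u)$ is positive and finite, and every $\mathbf f$ with a top class $w$ satisfies*

$$R(\mathbf f)-\inf R\ \ge\ c\,\big(\max_j q_j-q_w\big).$$

For balanced $U$, part (a) shows that $\rho\ge k-1$ is necessary and sufficient for weighted Fisher consistency, with or without convexity. Part (b) shows that every minimizing sequence eventually predicts only Bayes classes. This is the weighted form of the calibration property studied by Zhang (2004) and Tewari and Bartlett (2007).

## 4. EXAMPLES

The first two examples concern the hypotheses of Theorem 3.1(b). The third concerns equality in (3).

**Example 1.** Take the hinge loss $\ell(u)=[1-u]_+$ and $s=-1/t$ with $t>1$. Then $r(u)=\min(u,1)/\min(u,1/t)$, so both $\rho$ and the supremum in (3) equal $t$. If $U$ is not balanced, we can choose $t\in(1,k-1)$ larger than $\theta(\boldsymbol p)$ for all $\boldsymbol p$ with a unique Bayes class. By Proposition 3.1(a), the loss is weighted Fisher consistent for $U$, although (3) fails.

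Such matrices occur in the simulations of Liu et al. (2010). For $k=3$, $0<a<1$ and

$$U=\begin{pmatrix}1&0&0\\ a&1&0\\ a&0&1\end{pmatrix},$$

we have $q_1\ge a(q_2+q_3)$, and hence $\theta(\boldsymbol p)\le(q_2+q_3)/q_1\le1/a$. With their value $a=0.8$, the location $s=-2/3$ is therefore consistent, while (3) asks for $s\ge-1/2$.

**Example 2.** Let $\ell(u)=-u$ for $u<1$ and $\ell(u)=-k$ for $u\ge1$, and take $s=-k$. The supremum in (3) equals $1$, so (3) fails. However, $\rho\ge r(1)=k$, so the loss is weighted Fisher consistent for every $U$. Thus convexity cannot be dropped from Theorem 3.1(b).

**Example 3.** Let $\ell(u)=e^{-u}$ and $s=\log(1-1/k)$. The ratio in (3) is $(k-1)(1-e^{-u})$, so the supremum equals $k-1$ and is not attained. The earlier proof selects a margin at which this ratio is at least $k-1$, and needs a small adjustment here. The present proof applies as it stands. Letting $u\to\infty$ also gives $c\ge1-\theta(\boldsymbol p)/(k-1)$ in Proposition 3.1(b).

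## 5. DISCUSSION

Consistency of a weighted truncated loss comes down to a comparison of two numbers. The loss and the truncation location enter only through $\rho$, which compares the gain from a positive margin with the penalty for the opposite margin. The utilities and the class probabilities enter only through the odds $\theta(\boldsymbol p)$. The constant $k-1$ in (3) is the upper limit of these odds, and convexity serves only to discard the margins below $-s$ from the supremum.

Like the original theorem, these results concern global minimization over unrestricted decision vectors. They do not address restricted function classes, or the local solutions returned by the difference convex algorithm used to fit robust SVMs.

## APPENDIX

*Proof of Theorem 3.1.* Subtracting a constant from $\ell$ changes neither the minimizers of $R$ nor the ratios in (3) and (4), so assume $\ell(0)=0$. Write $L=\ell_{T_s}$. Fix $\boldsymbol p$ for which the $q_j$ are not all equal, let $b$ be a Bayes class, and put $\theta=\theta(\boldsymbol p)$ and $h(u)=L(u)+\theta L(-u)$ for $u\ge0$.

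Let $w$ be a top class of $\mathbf f$, and let $u=g_w(\mathbf f)\ge0$. For $j\ne w$ we have $g_j(\mathbf f)=f_j-f_w\le-u$, so $L(g_j(\mathbf f))\ge L(-u)\ge0$. Also, $\sum_{j\ne w}q_j\ge\sum_{j\ne b}q_j=\theta q_b\ge\theta q_w$. Therefore (1) gives

$$R(\mathbf f)\ge q_w\,h(u),\qquad\text{whereas}\qquad R(v\mathbf e_b)=q_b\,h(v)\ \text{ for all } v\ge0. \tag{5}$$

The equality holds because $v\mathbf e_b$ has margin $v$ at $b$ and margin $-v$ at every other class.

If $h$ is never negative, then $R\ge0=R(\mathbf 0)$. Every class is a top class of the minimizer $\mathbf 0$, so the loss is not consistent at $\boldsymbol p$.

If $h$ is negative somewhere, then by (5) any minimizer $\mathbf f$ has $R(\mathbf f)<0$, and hence $h(u)<0$. Dividing $q_wh(u)\le R(\mathbf f)\le R(u\mathbf e_b)=q_bh(u)$ by $h(u)$ gives $q_w\ge q_b$, so the loss is consistent at $\boldsymbol p$.

Since $h(u)<0$ is equivalent to $r(u)>\theta$, we have shown that

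$$\text{the loss is consistent at }\boldsymbol p\iff\rho>\theta(\boldsymbol p). \tag{6}$$

For $u\ge-s$, the ratio $r(u)$ is the one in (3). So (3) implies $\rho\ge k-1>\theta(\boldsymbol p)$, which proves (a). Under the hypotheses of (b), (6) gives $\rho\ge k-1>1$. For $0\le u<-s$, convexity gives $-\ell(u)\le\ell(-u)=L(-u)$, so $r(u)\le1$. Hence $\rho=\sup_{u\ge-s}r(u)$, and (3) follows. □

*Proof of Proposition 3.1.* Part (a) is (6). In part (b), $h$ is bounded below and negative somewhere, so $0<c<\infty$. By (5), $R(\mathbf f)\ge-cq_w$ and $\inf R=-cq_b$. Subtracting gives the bound. □
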